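# Agnostically Learning Decision Trees by Averaging over Random Subspaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, non-iterative proof of the theorem of Gopalan, Kalai and Klivans that decision trees are agnostically learnable in polynomial time, with membership queries, under the uniform distribution. Earlier proofs call the Kushilevitz–Mansour algorithm inside a gradient descent or boosting loop and then analyze the loop. We remove the noise first and call it once.

To denoise the target at a point, we solve an explicit linear program on a random affine subspace of logarithmic dimension through that point. The average answer predicts the target as well as the best tree does, and a fourth-moment computation shows that its Fourier spectrum is concentrated.

## 1. INTRODUCTION

The algorithm of Kushilevitz and Mansour (KM) [14], which builds on that of Goldreich and Levin [7], uses queries to find the large Fourier coefficients of a bounded function. It therefore learns any function whose small coefficients carry little weight, and in particular any small decision tree. In the *agnostic* setting the target $f$ is arbitrary, and the learner must compete with the tree that fits it best. Most of the weight of $f$ may now lie on small coefficients, so running KM on $f$ is not enough. Gopalan, Kalai and Klivans [8] overcame this, and we give a new proof of their main theorem.

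**THEOREM 1 ([8]).** *There is a randomized algorithm that, given $t,\epsilon,\delta$ and query access to an arbitrary $f:\{-1,1\}^n\to\{-1,1\}$, runs in time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$ and with probability at least $1-\delta$ outputs $h:\{-1,1\}^n\to\{-1,1\}$ satisfying*

$$\Pr_x[h(x)\ne f(x)]\le \mathsf{opt}+\epsilon .$$

*Here $x$ is uniform, and $\mathsf{opt}$ is the least error of a decision tree with at most $t$ leaves. The hypothesis $h$ is the sign of a polynomial with $\mathrm{poly}(t/\epsilon)$ terms.*

The proof also covers sparse polynomials and random labels, the two generalizations of this theorem given in [8] (see Section 5).

### 1.1 Iterative Proofs

The proof in [8] runs projected subgradient descent on the Fourier $L_1$ ball, in $2^n$ dimensions. KM approximates each subgradient only coordinatewise, and the main work is to show that the projection and the convergence analysis tolerate this error.

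The simplest earlier proofs we know are the boosting proofs of Feldman [5, Theorem 3.1 and Lemma 3.3] and of Kalai and Kanade [10]. Feldman's algorithm runs for $O(t^2/\epsilon^2)$ rounds. Each round relabels the inputs according to the current residual, adds either a parity or a "balancing" term to the hypothesis, and clips the result. A potential function bounds the number of rounds, and a second argument bounds the error once neither kind of step makes progress.

Later routes to agnostic boosting, through regret minimization [2] or calibrated multiaccuracy [3], also iterate. So does the algorithm of Kalai, Samorodnitsky and Teng [12], which builds its hypothesis from the large Fourier coefficients of $f$.

### 1.2 Denoising Before Learning

With time $2^{O(n)}$ available, the learning problem is just a linear program. We can afford that program on a subspace of dimension $O(\log(t/\epsilon))$. Let $F(x)$ be the value at $x$ of its solution, averaged over random affine subspaces through $x$. The proof consists of two observations.

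1. $F$ predicts $f$ as well as the best tree, because that tree is a feasible solution on every subspace.
2. $F$ is Fourier concentrated, because a function with only small Fourier coefficients keeps this property on a random subspace, and so cannot correlate with a feasible solution there.

Thus KM learns $F$, exactly as in the noiseless case. Both observations come from one identity, equation (2) below.

The simplification is that there is no sequence of hypotheses to analyze. We need no step size, potential function, projection, clipping, balancing step or stopping rule, and the output of KM is never fed back into it. We also get the sign of a sparse polynomial, as in [8], whereas balancing steps produce nested signs. The price is a much larger polynomial running time and the use of a standard solver for explicit linear programs of polynomial size.

The ingredients have precedents. Correcting a function at a point from its values on a random subspace through that point is the idea of self-correction, as in Blum, Luby and Rubinfeld [1]. Hatami and Lovett [9] estimate the distance to a testable affine-invariant property on a random subspace, and lift a local solution by higher-order regularity. They use the fact that random restrictions preserve Gowers norms, of which Lemma 5 is the simplest case. Chen and De [4] combine sparse Fourier techniques with linear programming to recover a Fourier-sparse function from randomly placed outliers. Gheorghiu [6] agnostically learns DNFs by combining predictions on random subcubes, inside an iterative scheme.

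What we believe is new is that the plain average of the local optima is learnable. There is no true signal to recover here, and the optima on different subspaces need not agree with one another.

## 2. PRELIMINARIES

We identify the cube with $\mathbb F_2^n$ and assume $\epsilon,\delta\in(0,1)$. For real functions on $\mathbb F_2^m$, write $\langle p,q\rangle=\mathbb E_x[p(x)q(x)]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ also refer to the uniform distribution. For $S\in\mathbb F_2^m$, let $\chi_S(x)=(-1)^{S\cdot x}$ and $\hat p(S)=\langle p,\chi_S\rangle$. Set $\mathrm{sgn}(0)=1$, and define

$$L_1(p)=\sum_S|\hat p(S)|,\qquad p_{<\theta}=\sum_{S:\,|\hat p(S)|<\theta}\hat p(S)\chi_S .$$

A tree $c$ with at most $t$ leaves has $L_1(c)\le t$ [14]. Indeed, $c$ is a signed sum of its leaf indicators. Each indicator is a product of factors $(1\pm(-1)^{x_i})/2$, and so has $L_1$ norm at most $1$.

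A *random affine map* $A:\mathbb F_2^k\to\mathbb F_2^n$ is given by $Ay=My+b$, where the matrix $M$ and the vector $b$ are uniform and independent. It need not be injective. For each $y$, the point $Ay$ is uniform. Since $\chi_S\circ A=\pm\chi_{M^{\mathsf T}S}$, we have $L_1(p\circ A)\le L_1(p)$ for every $p$ and $A$.

A *sampler* for $F:\mathbb F_2^n\to[-1,1]$ is a procedure that on input $x$ returns a random number in $[-1,1]$ with mean $F(x)$, independently at each call. We use KM in the following form. Appendix A recalls the standard proof, which works unchanged with a sampler.

**LEMMA 2 ([14]).** *Given a sampler for $F$ and $\theta\in(0,1]$, KM runs in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$ and with probability at least $1-\delta/2$ returns a polynomial $Q$ with at most $2/\theta^2$ terms such that*

$$\|F-Q\|_2^2\le\|F_{<\theta}\|_2^2+\theta .$$

## 3. AN IDEALIZED LINEAR PROGRAM

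Given the truth table of a function $g$ on $\mathbb F_2^m$, consider the problem

$$\text{maximize }\langle p,g\rangle\quad\text{over }p:\mathbb F_2^m\to[-1,1]\text{ with }L_1(p)\le t. \tag{1}$$

This is a linear program in the values of $p$ and auxiliary variables $s_S\ge\pm\hat p(S)$ with $\sum_S s_S\le t$. It can therefore be solved in time $\mathrm{poly}(2^m,t)$ [13]. Fix a deterministic solver.

If $m=n$ and $g=f$, the best tree is feasible, so the solution satisfies $\|f-p\|_1=1-\langle p,f\rangle\le2\,\mathsf{opt}$. The following rounding step, due to Kalai, Klivans, Mansour and Servedio [11], then gives an exponential-time learner.

**LEMMA 3.** *Given $Q:\mathbb F_2^n\to\mathbb R$, choose $\tau$ so that $h=\mathrm{sgn}(Q-\tau)$ makes the fewest mistakes on $O(\epsilon^{-2}\log(2/\epsilon\delta))$ fresh uniform examples. With probability at least $1-\delta/2$, the error of $h$ is at most $\frac12\|f-Q\|_1+\frac\epsilon2$.*

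PROOF: A uniform threshold in $[-1,1]$ misclassifies $x$ only if it lies between $Q(x)$ and $f(x)$, which has probability at most $|f(x)-Q(x)|/2$. Hence some threshold has error at most $\frac12\|f-Q\|_1$. The thresholds of a fixed function have VC dimension at most $1$, so with the stated probability the best one on the sample is within $\epsilon/2$ of the best overall [15]. □

## 4. SOLVING THE PROGRAM ON RANDOM SUBSPACES

Set

$$\theta=(\epsilon^2/4t)^2,\qquad k=\lceil 6\log_2(1/\theta)\rceil .$$

For each affine map $A:\mathbb F_2^k\to\mathbb F_2^n$, let $p_A$ be the solution of (1) for $g=f\circ A$.

> **ALGORITHM 1. LOCAL DENOISER**
>
> Input: $x\in\mathbb F_2^n$.
>
> 1. Choose $M\in\mathbb F_2^{n\times k}$ and $y\in\mathbb F_2^k$ uniformly. Let $A$ be the affine map with matrix $M$ and $Ay=x$.
> 2. Query $f$ on the image of $A$ and compute $p_A$.
>
> Return $p_A(y)$.

> **ALGORITHM 2. AGNOSTIC LEARNER**
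>
> 1. Run KM with parameter $\theta$, answering each query by a fresh run of Algorithm 1. Let $Q$ be its output.
> 2. Choose $\tau$ as in Lemma 3.
>
> Return $\mathrm{sgn}(Q-\tau)$.

### 4.1 Averaging the Local Solutions

Let $A$ be a random affine map and $y\in\mathbb F_2^k$ an independent uniform point. Define $F:\mathbb F_2^n\to[-1,1]$ by

$$F(x)=\mathbb E[\,p_A(y)\mid Ay=x\,].$$

Conditioning on $Ay=x$ leaves $(M,y)$ uniform and determines $b$, so Algorithm 1 is a sampler for $F$. Since $Ay$ is uniform, every $u:\mathbb F_2^n\to\mathbb R$ satisfies

$$\langle F,u\rangle=\mathbb E_{A,y}[\,p_A(y)\,u(Ay)\,]=\mathbb E_A\langle p_A,u\circ A\rangle. \tag{2}$$

We apply this first with $u=f$ and then with $u=F_{<\theta}$.

**LEMMA 4.** $\|f-F\|_1\le2\,\mathsf{opt}$.

PROOF: Let $c$ be the best tree. For every $A$, the function $c\circ A$ is feasible for (1). Hence

$$\langle F,f\rangle=\mathbb E_A\langle p_A,f\circ A\rangle\ge\mathbb E_A\langle c\circ A,f\circ A\rangle=\langle c,f\rangle=1-2\,\mathsf{opt}.$$

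The claim follows because $|f-F|=1-fF$ pointwise. □

### 4.2 Fourier Concentration of the Average

**LEMMA 5.** *For every $u:\mathbb F_2^n\to\mathbb R$,*

$$\mathbb E_A\sum_{S}\widehat{u\circ A}(S)^4\le\sum_S\hat u(S)^4+3\cdot2^{-k}\|u\|_\infty^4 .$$

PROOF: Every real function $v$ on a cube satisfies

$$\sum_S\hat v(S)^4=\mathbb E_{y,z,w}[\,v(y)v(z)v(w)v(y+z+w)\,],$$

as one sees by expanding the last factor in the Fourier basis. So the left side of the lemma equals

$$\mathbb E_{y,z,w}\,\mathbb E_A[\,u(Ay)\,u(Az)\,u(Aw)\,u(Ay+Az+Aw)\,].$$

If $y,z,w$ are distinct, then $y+z$ and $y+w$ are linearly independent over $\mathbb F_2$. The points $Ay,Az,Aw$ are then independent and uniform, and the inner expectation is $\sum_S\hat u(S)^4$. The other triples have total probability at most $3\cdot2^{-k}$, and for them it is at most $\|u\|_\infty^4$. □

**LEMMA 6.** $\|F_{<\theta}\|_2^2\le3t\sqrt\theta$.

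PROOF: Let $u=F_{<\theta}$. Since $\sum_S\hat F(S)^2\le1$, we have

$$\sum_S\hat u(S)^4\le\theta^2,\qquad \|u\|_\infty\le1+\sum_{S:\,|\hat F(S)|\ge\theta}|\hat F(S)|\le\frac2\theta .$$

As $2^{-k}\le\theta^6$, the bound in Lemma 5 is at most $\theta^2+48\theta^2$. Now (2), the constraint $L_1(p_A)\le t$ and Jensen's inequality give

$$\|u\|_2^2=\langle F,u\rangle=\mathbb E_A\langle p_A,u\circ A\rangle\le t\,\mathbb E_A\max_S|\widehat{u\circ A}(S)|\le t\,(49\theta^2)^{1/4}\le3t\sqrt\theta .\qquad\square$$

### 4.3 Analysis of the Learner

PROOF OF THEOREM 1: With probability at least $1-\delta$, both steps of Algorithm 2 succeed. By Lemmas 2 and 6,

$$\|F-Q\|_2^2\le3t\sqrt\theta+\theta\le4t\sqrt\theta=\epsilon^2 .$$

By Lemma 4,

$$\|f-Q\|_1\le\|f-F\|_1+\|F-Q\|_2\le2\,\mathsf{opt}+\epsilon .$$

Lemma 3 then bounds the error of $\mathrm{sgn}(Q-\tau)$ by $\mathsf{opt}+\epsilon$.

Since $2^k\le2\theta^{-6}=\mathrm{poly}(t/\epsilon)$, each run of Algorithm 1 takes time $\mathrm{poly}(n,t,1/\epsilon)$. KM makes polynomially many such calls, and $Q$ has at most $2/\theta^2$ terms. The threshold $\tau$ is found by sorting the sample by the value of $Q$. □

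## 5. FURTHER EXTENSIONS

Lemma 6 does not use the optimality of $p_A$. It holds for any choice of feasible functions $p_A$ and any $\theta\in(0,1]$ with $2^k\ge\theta^{-6}$. We may therefore change the local problem.

**Sparse polynomials.** Let $f$ take values in $[-1,1]$. Let $p_A$ minimize $\|p-f\circ A\|_1$ subject only to $L_1(p)\le t$, which is again a linear program, and define $F$ as before. By Jensen's inequality, every $P$ with $L_1(P)\le t$ satisfies

$$\|F-f\|_1\le\mathbb E_A\|p_A-f\circ A\|_1\le\mathbb E_A\|(P-f)\circ A\|_1=\|P-f\|_1 .$$

Each $p_A/t$ has $L_1$ norm at most $1$, and hence takes values in $[-1,1]$. So Lemma 6 applies to $F/t$ with $1$ in place of $t$. Take $\theta=(\epsilon/2t)^4$ and the corresponding $k$. Running KM on $F/t$ gives $\|F/t-Q\|_2^2\le4\sqrt\theta=\epsilon^2/t^2$, and thus

$$\|tQ-f\|_1\le\min_{L_1(P)\le t}\|P-f\|_1+\epsilon .$$

This is the error guarantee for sparse $\ell_1$ regression in [8]. Our output has polynomially many terms, but we do not claim that $L_1(tQ)\le t$, and learning does not require it. For Boolean $f$, Lemma 3 turns it into an agnostic learner for any class whose members are approximated in $\ell_1$ by polynomials of small $L_1$ norm.

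**Random labels.** Suppose each query at $x$ returns an independent label $Y\in\{-1,1\}$ with mean $f(x)$. In (1), let $g(y)$ be the average of $\lceil\epsilon^{-2}\rceil$ labels at $Ay$, so that $\mathbb E\|g-f\circ A\|_1\le\epsilon$. The solution $p$ and the best tree $c$ satisfy

$$\langle p,f\circ A\rangle\ge\langle c\circ A,f\circ A\rangle-2\|g-f\circ A\|_1 .$$

Let $p_A=\mathbb E[p\mid A]$, which is feasible by convexity. Returning $p(y)$ in Algorithm 1 still gives a sampler for $F$, and Lemma 6 still holds. Lemma 4 becomes $\mathbb E|Y-F(x)|\le2\,\mathsf{opt}+2\epsilon$. The rest of the proof, with $Y$ in place of $f(x)$, gives error at most $\mathsf{opt}+2\epsilon$, and it remains to halve $\epsilon$.

## APPENDIX

## A. KM WITH A SAMPLER

For completeness we recall the argument of [14].

PROOF OF LEMMA 2: For $a\in\mathbb F_2^i$, let $W(a)$ be the sum of $\hat F(S)^2$ over all $S$ with prefix $a$. Let $r$ be uniform in $\mathbb F_2^i$, padded with zeros to length $n$. From $\mathbb E_x[F(x)F(x+r)]=\sum_S\hat F(S)^2\chi_S(r)$ we obtain

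$$W(a)=\mathbb E_{x,r}[\,F(x)F(x+r)\chi_a(r)\,].$$

Two independent calls to the sampler thus give an unbiased estimate of $W(a)$ in $[-1,1]$. One call does the same for $\hat F(S)$. By Hoeffding's inequality, $O(\theta^{-4}\log(2n/\theta\delta))$ repetitions per estimate make all the $O(n/\theta^2)$ estimates below accurate to within $\theta^2/4$, with probability at least $1-\delta/2$.

Start from the empty prefix. At each length, extend the surviving prefixes by one bit, and keep those whose estimated weight is at least $3\theta^2/4$. Survivors have weight at least $\theta^2/2$, so there are at most $2/\theta^2$ of each length (abort if there are more). Every $S$ with $|\hat F(S)|\ge\theta$ survives to length $n$.

Let $Q$ be supported on the final survivors, with their estimated coefficients. The omitted coefficients contribute at most $\|F_{<\theta}\|_2^2$ to $\|F-Q\|_2^2$. The estimation errors contribute at most $(2/\theta^2)(\theta^2/4)^2\le\theta$. □
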